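# When Does Privacy Imply Stability? Exact Rates and Thresholds for Quantum Learning with Entangled Test Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Warsi and Hayashi measure the stability of a quantum learner by the information its output holds about the dataset and the test systems. They prove that differential privacy implies stability when the test systems are trivial. We determine how far this restriction can be lifted under approximate privacy.

Fix a finite-dimensional encoding of each record as a test–train state, and consider permutation-invariant learners that are $(\varepsilon,\delta)$-private on product inputs. If $\varepsilon,\delta\to0$ and $\delta=e^{-o(n)}$, the largest information attainable with $n$ records is $n\Delta+o(n)$. The rate $\Delta$ has a single-letter formula, with an auxiliary system of unbounded dimension. It is zero for separable states and equals the entanglement entropy for pure states.

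For two-qubit Werner states, we prove that $\Delta=0$ exactly when the visibility is at most an explicit constant $a_*\approx0.5377$, well above the entanglement threshold $1/3$. Beyond $a_*$, a polynomial-time measure-and-prepare algorithm retains linear information, although its output on every input is exponentially close to maximally mixed. Pure privacy still implies stability for visibilities up to $1/\sqrt3$. The threshold rests on a sharp entropy inequality for all qubit-input channels, for which the universal NOT is extremal.

## I. Introduction

In quantum learning, a record may have two parts: a training system, which is handed to the Data Processor, and a test system, which is kept for evaluation. The two parts can be entangled [2]. An output may then be strongly correlated with the test systems even though it reveals almost nothing about any state prepared on the training systems alone.

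Dasgupta, Warsi and Hayashi [1] account for such correlations in their stability measure, the mutual information between the output and the pair formed by the dataset and the test systems. They prove that this measure controls generalization for sub-Gaussian losses. They also prove that differential privacy bounds it by $O(\ln n)$ for a fixed alphabet, but that theorem assumes trivial test systems. They further identify a gap in an earlier argument of Caro et al. [2] that allowed nontrivial ones [1, Appendix F-B].

Some restriction is necessary. Hayden, Leung, Shor and Winter [3] showed that a channel can nearly randomize every input and still leave much of the correlation in a maximally entangled state. More recently, Li, Guan and Ying [4] showed that a reference system can make a finite privacy parameter infinite. In the other direction, Bhalerao, Nuradha and Leditzky [5] showed that sufficiently strong local privacy forces a channel to break entanglement. These results do not say which test–train states are safe, or how much information a given noisy state permits.

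Our first contribution is a formula for that amount. For a state $\rho$ of a test system $R$ and a training system $A$, let
$$\Delta(\rho)=\sup_{\mathcal M:A\to C}\big\{I[R;C]-\chi(\mathcal M,\rho^A)\big\},$$
where $\chi$ is the Holevo information of the channel $\mathcal M$ at average input $\rho^A$. We require privacy on product inputs, as in Aaronson and Rothblum [6]. We show that every $(\varepsilon,\delta)$-private learner with $\varepsilon\le1$ holds at most $\Delta(\rho)+\varepsilon^2+\delta\ln(e\dim A)$ nats per record about the test systems. Conversely, every rate below $\Delta(\rho)$ is attained with $\varepsilon=0$ and exponentially small $\delta$. With a suitable global loss observable, the same algorithms asymptotically attain the generalization bound of [1], including its constant.

Our second contribution decides when $\Delta$ vanishes for depolarized and lossy Bell pairs. This requires an inequality valid for outputs of every dimension. We prove it by showing that, for visibility at least $1/2$, the universal NOT maximizes the ratio of mutual information to uniform-ensemble Holevo information among all qubit-input channels. For noiseless pairs this ratio is about $5.0798$, a constant previously shown to be extremal for unital qubit channels [7], [8].

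Our third contribution separates pure from approximate privacy. For Werner states of visibility $a$, the table records whether privacy with vanishing parameters forces the information to be $o(n)$.

| Visibility | Entangled | Forced when $\delta=e^{-o(n)}$ | Forced when $\delta=0$ |
|---|---|---|---|
| $a\le1/3$ | no | yes | yes |
| $1/3<a\le a_*$ | yes | yes | yes |
| $a_*<a\le1/\sqrt3$ | yes | no | yes |
| $a>1/\sqrt3$ | yes | no | not determined here |

Section II sets the notation and Section III describes the model. Section IV gives the general rate, and Section V treats noisy Bell pairs. Proofs and further comparisons are in the appendices.

## II. Notations

Hilbert spaces are finite-dimensional and logarithms are natural. We write $H$ for entropy, $I[\cdot\,;\cdot]$ for mutual information, $D$ for relative entropy and $\widetilde D_q$ for the sandwiched Rényi divergence. For $q>1$, the last is additive, obeys data processing and decreases to $D$ as $q\downarrow1$ [9]. A *test* is an operator $0\preceq\Lambda\preceq\mathbb I$. The letter $\psi$ denotes a pure density operator, $X_\pm\succeq0$ are the positive and negative parts of $X$, and $P_1,P_2,P_3$ are the Pauli matrices. We put
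$$f(y)=(1+y)\ln(1+y)-y,\qquad y\ge-1 .$$

## III. Private Quantum Learning with Test Systems

### A. Learning Setup and Stability

We use the model of [1]. Each letter $z$ of a finite alphabet $\mathcal Z$ is encoded as a state $\rho_z$ on $R\otimes A$, where $d=\dim A$. A dataset $s=(z_1,\dots,z_n)$ is encoded as $\rho_s=\bigotimes_i\rho_{z_i}$. An algorithm $\mathcal N$ is a family of channels $\mathcal N^{(s)}:A^n\to B$, where $B$ contains the classical hypothesis and any quantum output.

A prior $P_S$ determines a joint state $\omega$ on $SR^nB$. The stability parameter of [1, Definition 1] is
$$\gamma(\mathcal N)=\max_{P_S}I[SR^n;B].$$

Let $\pi=\omega^{SR^n}\otimes\omega^B$. A loss is an observable $L\succeq0$ that is block diagonal in the classical registers. Its expected generalization error is $\overline{\mathrm{gen}}=|\mathrm{Tr}\,L(\omega-\pi)|$. The loss is *$\alpha$-sub-Gaussian* if $\mathrm{Tr}[\pi e^{t(L-\mathrm{Tr}\,\pi L)}]\le e^{t^2\alpha^2/2}$ for all real $t$. For such losses, [1, Theorem 1] states that
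$$\overline{\mathrm{gen}}\le\sqrt{2\alpha^2I[SR^n;B]}.\tag{1}$$

### B. Privacy of a Record

**Definition 1.** Write $\theta_s=\mathcal N^{(s)}(\rho_s^{A^n})$. The algorithm is *$(\varepsilon,\delta)$-private* if the following hold.

1. **Permutation invariance.** The state $\theta_s$ depends only on the type of $s$.
2. **Privacy.** Suppose that two product inputs $(s,\tau=\bigotimes_i\tau_i)$ and $(s',\tau'=\bigotimes_i\tau_i')$ differ in at most one record $(z_i,\tau_i)$. Then every test $\Lambda$ satisfies
$$\mathrm{Tr}\,\Lambda\mathcal N^{(s)}(\tau)\le e^\varepsilon\,\mathrm{Tr}\,\Lambda\mathcal N^{(s')}(\tau')+\delta .$$
3. **Support consistency.** The states $\theta_s$ all have the same support.

This is [1, Definition 9] for the released system $B$, strengthened so that a record's training state is protected along with its label. Without the strengthening, a learner could release $A^n$ unchanged whenever $\rho_z^A$ does not depend on $z$. Stability would then fail even for classical correlations.

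## IV. The Exact Rate at Which Privacy Fails to Imply Stability

### A. Excess Information

An *ensemble for $\rho^A$* is a probability measure $\mu$ on pure states with mean $\rho^A$. For a channel $\mathcal M:A\to C$, put
$$\chi_\mu(\mathcal M)=\mathbb E_{\psi\sim\mu}D\big(\mathcal M(\psi)\,\|\,\mathcal M(\rho^A)\big),\qquad \chi(\mathcal M,\rho^A)=\max_\mu\chi_\mu(\mathcal M).$$
Let $I_\rho(\mathcal M)$ denote $I[R;C]$ in the state $(\mathrm{id}\otimes\mathcal M)(\rho)$.

**Definition 2.** The *excess information* of $\rho$ is
$$\Delta(\rho)=\sup_{\mathcal M}\{I_\rho(\mathcal M)-\chi(\mathcal M,\rho^A)\},$$
where the output may have any finite dimension. We write $\Delta_{\max}=\max_z\Delta(\rho_z)$.

**Lemma 1.** *With $E_F$ the entanglement of formation,*
$$\max\{0,\,H(R)-H(RA)\}\le\Delta(\rho)\le E_F(\rho).$$
*In particular, $\Delta=0$ for separable states and $\Delta=H(A)$ for pure states.*

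*Proof.* Given in Appendix A.

### B. Matching Upper and Lower Bounds

**Theorem 1.** *Let $0\le\varepsilon\le1$ and $\kappa=\varepsilon^2+\delta\ln(ed)$. Every $(\varepsilon,\delta)$-private algorithm satisfies, for every $s$,*
$$I[R^n;B\mid S=s]\le\sum_{i=1}^n\Delta(\rho_{z_i})+n\kappa .$$
*Consequently, $\gamma(\mathcal N)\le n\Delta_{\max}+n\kappa+(|\mathcal Z|-1)\ln(n+1)$.*

*Proof.* Given in Appendix B.

The proof replaces the test systems, one at a time, by classical descriptions of pure training states. Each replacement costs at most $\Delta$. Once all side information is classical, privacy controls it.

**Theorem 2.** *Fix an encoding and $\eta>0$. There is $c>0$ such that, for all large $n$, some algorithm has the following properties.*

1. *The state $\theta_s$ is the same for all $s$.*
2. *The outputs on any two product inputs, which may differ in every record, have trace distance at most $e^{-cn}$.*
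3. *For every $s$, $\;I[R^n;B\mid S=s]\ge\sum_i\Delta(\rho_{z_i})-n\eta$.*

*In particular, the algorithm is $(0,e^{-cn})$-private.*

*Proof.* Given in Appendix C.

The algorithm applies a nearly optimal channel to each record and hides the result among about $e^{n\chi}$ decoys. This conceals every product input but removes only about $n\chi$ nats of correlation with the test systems.

### C. Consequences for Generalization

**Corollary 1.** *Fix an encoding and $\alpha>0$. Let $\varepsilon_n,\delta_n\to0$ with $\ln(1/\delta_n)=o(n)$. Then*
$$\lim_{n\to\infty}\frac1n\sup_{\mathcal N}\gamma(\mathcal N)=\Delta_{\max},\qquad \lim_{n\to\infty}\ \sup_{\mathcal N,P_S,L}\overline{\mathrm{gen}}=\alpha\sqrt{2\Delta_{\max}},$$
*where $\mathcal N$ ranges over $(\varepsilon_n,\delta_n)$-private algorithms and $L$ over $(\alpha/\sqrt n)$-sub-Gaussian losses.*

*Proof.* Given in Appendix C.

The scale $\alpha/\sqrt n$ is that of an empirical average. The extremal loss is a global observable, as (1) permits. We do not claim this lower bound for averages of single-record losses.

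## V. Noisy Bell Pairs: A Sharp Threshold

Let $\Phi$ be a Bell state. For $a,p\in[0,1]$, define
$$\rho_a=a\Phi+(1-a)\frac{\mathbb I}4,\qquad \rho_{a,p}=p\rho_a+(1-p)\,|\bot\rangle\langle\bot|^R\otimes\frac{\mathbb I}2,$$
where $|\bot\rangle$ is orthogonal to the test qubit. Thus $\rho_a$ is a Werner state of visibility $a$, up to a local unitary, and $p$ is the probability that the test qubit survives. For $p>0$ the state is entangled exactly when $a>1/3$. An *$(a,p)$-encoding* is one in which every $\rho_z$ equals $\rho_{a,p}$ up to a unitary on $R$. This includes encoding $z$ by unitaries on either qubit.

### A. Extremality of the Universal NOT

The universal NOT $\mathcal U$ measures a uniformly random Pauli observable and prepares the opposite eigenstate. It multiplies Bloch vectors by $-1/3$. Every pure input gives an output with spectrum $(1/3,2/3)$, so every ensemble for $\mathbb I/2$ has Holevo information
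$$\chi_0=\tfrac53\ln2-\ln3=0.05663\ldots$$
The state $(\mathrm{id}\otimes\mathcal U)(\rho_a)$ has eigenvalue $(1-a)/4$ once and $(1+a/3)/4$ three times. Its mutual information is therefore
$$J(a)=\frac{1-a}4\ln(1-a)+\frac{3+a}4\ln\Big(1+\frac a3\Big).$$

**Theorem 3.** *Let $1/2\le a\le1$. Every channel $\mathcal M$ with a qubit input and any finite-dimensional output satisfies*
$$I_{\rho_a}(\mathcal M)\le\frac{J(a)}{\chi_0}\,\chi_{\mathrm{unif}}(\mathcal M),$$
*where $\mathrm{unif}$ is the uniform ensemble on the Bloch sphere. Equality holds for $\mathcal U$.*

*Proof.* Given in Appendix D.

The proof writes both informations as expectations of scalar random variables. Three matrix relations constrain the laws of these variables, and $\mathcal U$ saturates all three. What remains is an inequality in one real variable.

### B. The Threshold for Approximate Privacy

**Theorem 4.** *We have $\Delta(\rho_{a,p})=0$ if and only if $pJ(a)\le\chi_0$. For an $(a,p)$-encoding, the following hold.*

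1. *If $pJ(a)\le\chi_0$ and $\varepsilon\le1$, every $(\varepsilon,\delta)$-private algorithm satisfies*
$$\gamma(\mathcal N)\le n\big(\varepsilon^2+\delta\ln(2e)\big)+(|\mathcal Z|-1)\ln(n+1).$$
2. *If $0<r<pJ(a)-\chi_0$, there are $c>0$ and, for all large $n$, a polynomial-time measure-and-prepare channel on $n$ qubits with $I[R^n;B\mid S=s]\ge rn$ for every $s$. The channel ignores $s$ and is unital. It maps every input state, entangled or not, to within trace distance $e^{-cn}$ of $\mathbb I/2^n$.*

*Proof.* Given in Appendix E.

For $p=1$ the threshold is the unique solution $a_*\approx0.5377$ of $J(a)=\chi_0$. For $a=1$ it is the survival probability $\chi_0/\ln(4/3)\approx0.1969$.

### C. Pure Privacy Tolerates More Entanglement

**Theorem 5.** *For an $(a,p)$-encoding with $pa^2\le1/3$, every $(\varepsilon,0)$-private algorithm satisfies*
$$\gamma(\mathcal N)\le n\ln\big(1+(e^\varepsilon-1)^2\big)+(|\mathcal Z|-1)\ln(n+1).$$

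*Proof.* Given in Appendix E.

For $p=1$ and $a_*<a\le1/\sqrt3$, pure privacy thus gives an information rate $O(\varepsilon^2)$. An exponentially small $\delta$ allows a positive rate even at $\varepsilon=0$. By Lemma 1 and Theorem 1, no separable encoding behaves in this way.

## VI. Conclusion

Under approximate privacy on product inputs, excess information is exactly the obstruction to stability. For noisy Bell pairs it vanishes on an explicit region that strictly contains the separable one.

We have not found the exact threshold for pure privacy, or a bound on the output dimension needed in Definition 2. For general encodings, we also do not know whether the full rate $\Delta$ remains attainable when privacy is required on entangled inputs. The threshold in Theorem 4 is the same under either requirement.

## Organization of the Appendix

- **Technical lemmas.** Appendix A proves Lemma 1 and develops the scalar representation of relative entropy.
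- **General encodings.** Appendices B and C prove the upper and lower bounds.
- **Noisy Bell pairs.** Appendices D and E prove Theorems 3–5.
- **Earlier work.** Appendix F compares our results with the closest known ones.

## Appendix A. Technical Lemmas

### A. Proof of Lemma 1

A constant channel and the identity channel give the two lower bounds. The upper bound extends a known estimate for pure states [7], [12].

Write $\rho=\sum_xp_x\phi_x$ with each $\phi_x$ pure, and let $E$ be the environment of $\mathcal M$. Since $H(RC)_x=H(E)_x$,
$$I[R;C]\le I[XR;C]=H(C)+\sum_xp_xH(R)_x-\sum_xp_xH(E)_x .$$
Decompose each $\phi_x^A$ into pure states, obtaining an ensemble $\mu$ for $\rho^A$. A pure input gives $C$ and $E$ equal entropies, so concavity yields $\sum_xp_xH(E)_x\ge\mathbb E_\mu H(\mathcal M(\psi))$. Hence $I[R;C]\le\chi_\mu(\mathcal M)+\sum_xp_xH(R)_x$. Now minimize over decompositions. ∎

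### B. A Scalar Representation

The next lemma is a form of Frenkel's formula [10]; see [11] for related representations. We prove the version we need.

**Lemma 2.** *Let $\theta$ be a faithful state and $X$ a traceless Hermitian operator with $l\theta\preceq X\preceq r\theta$. There is a random variable $Y=Y(X,\theta)\in[l,r]$ such that, for all real $y$,*
$$\mathbb E(Y-y)_\pm=\mathrm{Tr}(X-y\theta)_\pm.\tag{2}$$
*Let $F$ be $C^2$ on each of $[l,0]$ and $[0,r]$, with $F(0)=F'(0)=0$. Put $\widetilde F(y)=yF'(y)-F(y)$ and $X_t=(\theta+t)^{-1/2}X(\theta+t)^{-1/2}$. Then*
$$\mathbb EF(Y)=\int_0^\infty\mathrm{Tr}\,\widetilde F(X_t)\,dt.\tag{3}$$
*If $\theta+X\succeq0$, then for $0\le a\le1$,*
$$D(\theta+aX\|\theta)=\mathbb Ef(aY).\tag{4}$$

*Proof.* The function $y\mapsto\mathrm{Tr}(X-y\theta)_+$ is convex, equals $-y$ for $y\le l$, and vanishes for $y\ge r$. Its second derivative is therefore a probability measure on $[l,r]$ with mean zero. This defines $Y$ and gives (2).

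For $y>0$, let $N_t(y)$ count the eigenvalues of $X_t$ above $y$. By Sylvester's law of inertia, it also counts the eigenvalues of $X-y\theta$ above $yt$. Thus
$$y\int_0^\infty N_t(y)\,dt=\mathbb E(Y-y)_+ .$$
Integrate against $F''(y)\,dy$ and use $\widetilde F'(y)=yF''(y)$. This proves (3) for the positive half-line. The negative half-line is treated in the same way.

For $a<1$ and $F(y)=f(ay)$, we have $\widetilde F(y)=ay-\ln(1+ay)$. With $\zeta=\theta+aX$, the integrand in (3) becomes
$$a\,\mathrm{Tr}\,X(\theta+t)^{-1}-\ln\det(\zeta+t)+\ln\det(\theta+t).$$
The boundary terms at infinity vanish because $\mathrm{Tr}\,X=0$. The integral is
$$-a\,\mathrm{Tr}\,X\ln\theta+\mathrm{Tr}\,\zeta\ln\zeta-\mathrm{Tr}\,\theta\ln\theta=D(\zeta\|\theta).$$
Continuity gives the case $a=1$. ∎

Whenever a reference state is singular, we work on its support.

**Lemma 3.** *Let $\varepsilon\le1$. Suppose that a channel $\mathcal L$ on $A$ satisfies $\mathrm{Tr}\,\Lambda\mathcal L(\tau)\le e^\varepsilon\mathrm{Tr}\,\Lambda\mathcal L(\tau')+\delta$ for all states $\tau,\tau'$ and tests $\Lambda$. Then $\chi_\mu(\mathcal L)\le\varepsilon^2+\delta\ln(ed)$ for every ensemble $\mu$.*

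*Proof.* Let $\bar\tau$ be the mean of $\mu$, and put $m_\psi=\mathrm{Tr}\,\bar\tau^{-1}\psi$. Almost surely $m_\psi\ge1$ and $\psi\preceq m_\psi\bar\tau$. Also $\mathbb Em_\psi\le d$.

Apply Lemma 2 with $\theta=\mathcal L(\bar\tau)$ and $X=\mathcal L(\psi)-\theta$, so that $0\le1+Y\le m_\psi$. On this range,
$$f(y)\le\varepsilon^2+(1+y-e^\varepsilon)_+\ln m_\psi+\big(1-e^\varepsilon(1+y)\big)_+ .$$
Indeed, $f$ is convex, $f(-1)=1$, $f'\le\ln m_\psi$, and
$$f(e^{\pm\varepsilon}-1)\le\sum_{k\ge2}\frac{(k-1)\varepsilon^k}{k!}\le\varepsilon^2 .$$
By (2) and privacy, each positive part has expectation at most $\delta$. Hence $D(\mathcal L(\psi)\|\theta)\le\varepsilon^2+\delta(1+\ln m_\psi)$. Average over $\psi$ and use Jensen's inequality. ∎

## Appendix B. Proof of Theorem 1

**Step 1: one ensemble serves all channels.** We claim that each $\rho$ has an ensemble $\mu$ for $\rho^A$ with
$$I_\rho(\mathcal M)-\chi_\mu(\mathcal M)\le\Delta(\rho)\quad\text{for every }\mathcal M.\tag{5}$$
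The ensembles form a weakly compact convex set, on which $\chi_\mu(\mathcal M)=H(\mathcal M(\rho^A))-\mathbb E_\mu H(\mathcal M(\psi))$ is continuous and affine.

Given finitely many channels $\mathcal M_j$ and probabilities $w_j$, consider the channel that draws $j$, applies $\mathcal M_j$ and also outputs $j$. Both informations average over $j$, so
$$\min_\mu\sum_jw_j\{I_\rho(\mathcal M_j)-\chi_\mu(\mathcal M_j)\}\le\Delta(\rho).$$
By the minimax theorem, a single $\mu$ satisfies (5) for all the $\mathcal M_j$. The finite intersection property proves the claim.

**Step 2: replacing the test systems.** We telescope in the manner of [13]. Fix $s$, choose $\mu_i$ satisfying (5) for $\rho_{z_i}$, and draw $\psi_i\sim\mu_i$ independently. Let $h_k$ be the expectation of $H(B|R_1\cdots R_k)$ when the input is
$$\rho_{z_1}\otimes\cdots\otimes\rho_{z_k}\otimes\psi_{k+1}\otimes\cdots\otimes\psi_n .$$
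For fixed $\psi_{k+1},\dots,\psi_n$, preparing the other records and running $\mathcal N^{(s)}$ defines a channel $\mathcal M$ from $A_k$ to $C=R_1\cdots R_{k-1}B$. For this channel, (5) reads
$$\mathbb E_{\psi_k}H(\mathcal M(\psi_k))-H(C|R_k)\le\Delta(\rho_{z_k}).$$
Subtract $H(R_1\cdots R_{k-1})$ from both entropies, and use the independence of the test systems. Averaging gives $h_{k-1}-h_k\le\Delta(\rho_{z_k})$.

**Step 3: using privacy.** Let $g_k$ be the expectation of $H(B)$ when the first $k$ training systems are in states $\psi_i$ and the others are in states $\rho_{z_i}^A$. Fixing the other positions leaves a channel on $A_k$ to which Lemma 3 applies. Thus $g_{k-1}-g_k\le\kappa$. Since $g_n=h_0$,
$$I[R^n;B\mid S=s]=g_0-h_n\le n\kappa+\sum_i\Delta(\rho_{z_i}).$$

Finally, permutation invariance bounds $I[S;B]$ by the logarithm of the number of types. The chain rule gives
$$I[SR^n;B]\le(|\mathcal Z|-1)\ln(n+1)+I[R^n;B\mid S],\tag{6}$$
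which proves the second assertion. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### A. Masking Channels

Call a channel $\mathcal S$ a *$K$-mask* for a faithful state $\sigma$ if, for every test $\Lambda$, the centered operator
$$O=\mathcal S^\dagger(\Lambda)-\mathrm{Tr}[\Lambda\mathcal S(\sigma)]\,\mathbb I$$
satisfies $\mathrm{Tr}\,\sigma O^2\le1/K$. The example in the next lemma is the convex split of [14]. Rényi bounds of this form for it appear in [15].

**Lemma 4.** *For a $K$-mask, a test $\Lambda$, a state $\tau$ and $1<q\le2$,*
$$\mathrm{Tr}\,\tau|O|\le\exp\Big[\tfrac{q-1}q\big(\widetilde D_q(\tau\|\sigma)-\ln K\big)\Big].\tag{7}$$
*For integer $K$, the channel $\tau\mapsto\frac1K\sum_{j=1}^K\sigma^{\otimes(j-1)}\otimes\tau\otimes\sigma^{\otimes(K-j)}$ is a $K$-mask.*

*Proof.* Measure $\tau$ and $\sigma$ in an eigenbasis of $O$. With $q'=q/(q-1)\ge2$, Hölder's inequality and data processing give
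$$\mathrm{Tr}\,\tau|O|\le e^{\widetilde D_q(\tau\|\sigma)/q'}\big(\mathrm{Tr}\,\sigma|O|^{q'}\big)^{1/q'} .$$
Since $\|O\|\le1$, this proves (7).

For the second claim, center $\Lambda$ in the state $\sigma^{\otimes K}$. Let $O_j$ be its partial expectation over all positions other than $j$. In the inner product $\mathrm{Tr}[\sigma^{\otimes K}X^\dagger X']$, the $O_j$ are its projections onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_j\mathrm{Tr}\,\sigma O_j^2\le1$. On the input space $O=K^{-1}\sum_jO_j$, so convexity gives $\mathrm{Tr}\,\sigma O^2\le1/K$. ∎

### B. Proof of Theorem 2

We prove the theorem with $6\eta$ in place of $\eta$. All estimates are uniform in $s$.

**Step 1: single-record channels.** We may assume that each $\rho_z^A$ is faithful. Otherwise, first measure the projection onto its support and prepare $\rho_z^A$ on failure. This preserves $\rho_z$ and maps product inputs to product inputs.

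Choose $\mathcal M_z$ such that $I_z=I_{\rho_z}(\mathcal M_z)$ and $\chi_z=\chi(\mathcal M_z,\rho_z^A)$ satisfy $I_z-\chi_z\ge\Delta(\rho_z)-\eta$. Put $\sigma_z=\mathcal M_z(\rho_z^A)$. Every output of $\mathcal M_z$ lies in the support of $\sigma_z$.

The function
$$\tau\mapsto\max\{\mathbb E_\mu D(\mathcal M_z(\psi)\|\sigma_z):\mathbb E_\mu\psi=\tau\}$$
is finite and concave, and it dominates $D(\mathcal M_z(\tau)\|\sigma_z)$. At the interior point $\rho_z^A$ it equals $\chi_z$. A supporting hyperplane there gives a Hermitian $G_z$ with
$$\mathrm{Tr}\,G_z\rho_z^A=\chi_z,\qquad D(\mathcal M_z(\tau)\|\sigma_z)\le\mathrm{Tr}\,G_z\tau .$$
By Dini's theorem, there is $q\in(1,2]$ such that
$$\widetilde D_q(\mathcal M_z(\tau)\|\sigma_z)\le\mathrm{Tr}\,G_z\tau+\eta\quad\text{for all }z,\tau.\tag{8}$$

**Step 2: the algorithm for a fixed dataset.** Let $G=\sum_iG_{z_i}$, where the $i$th term acts on $A_i$, and let $g=\sum_i\chi_{z_i}$. Let $\Pi$ project onto the eigenvalues of $G$ that are at most $g+n\eta$. With $\mathcal M_s=\bigotimes_i\mathcal M_{z_i}$ and $\sigma_s=\bigotimes_i\sigma_{z_i}$, define
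$$\mathcal F_s(\tau)=\mathcal M_s(\Pi\tau\Pi)+\mathrm{Tr}[(\mathbb I-\Pi)\tau]\,\sigma_s .$$
Follow $\mathcal F_s$ by the mask $\mathcal S_s$ of Lemma 4 for $\sigma_s$, with $K=\lceil e^{g+4n\eta}\rceil$.

**Step 3: privacy.** For a product state $\tau$ and a test $\Lambda$,
$$\big|\mathrm{Tr}\,\Lambda\big(\mathcal S_s\mathcal F_s(\tau)-\mathcal S_s(\sigma_s)\big)\big|\le\mathrm{Tr}\big[|O|\,\mathcal M_s(\Pi\tau\Pi)\big].\tag{9}$$
If $\mathrm{Tr}\,G\tau>g+2n\eta$, Hoeffding's inequality gives $\mathrm{Tr}\,\Pi\tau\le e^{-c_1n}$ for some $c_1>0$. This bounds (9).

Otherwise, let $\mathcal P$ be the pinching onto the eigenspaces of $G$. There are at most $v=(n+1)^{d|\mathcal Z|}$ of them, so the pinching inequality [9] gives
$$\Pi\tau\Pi\preceq v\,\Pi\mathcal P(\tau)\Pi\preceq v\,\mathcal P(\tau).$$
The state $\mathcal P(\tau)$ is the long-time average of $\tau_t=e^{itG}\tau e^{-itG}$. Each $\tau_t$ is a product state with $\mathrm{Tr}\,G\tau_t=\mathrm{Tr}\,G\tau$. By (8) and additivity, $\widetilde D_q(\mathcal M_s(\tau_t)\|\sigma_s)\le g+3n\eta$. Now (7) bounds (9) by $v\,e^{-n\eta(q-1)/q}$.

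In both cases the output is exponentially close to $\mathcal S_s(\sigma_s)$. It is therefore also exponentially close to $\xi_s=\mathcal S_s\mathcal F_s(\rho_s^{A^n})$.

**Step 4: information.** Hoeffding's inequality also shows that $\Pi$ rejects $\rho_s$ with exponentially small probability. By gentle measurement, $(\mathrm{id}\otimes\mathcal F_s)(\rho_s)$ is exponentially close to $(\mathrm{id}\otimes\mathcal M_s)(\rho_s)$. These states have dimension $e^{O(n)}$, so Fannes' inequality shows that the first has mutual information $\sum_iI_{z_i}-o(1)$.

Revealing the position $j$ undoes the mask and adds at most $\ln K$ nats. For large $n$, the masked output thus has mutual information with $R^n$ at least
$$\sum_iI_{z_i}-\ln K-o(1)\ge\sum_i\Delta(\rho_{z_i})-6n\eta .$$

**Step 5: hiding the labels.** Let $B$ contain one register for each $s'\in\mathcal Z^n$. On input $(s,\tau)$, put $\mathcal S_s\mathcal F_s(\tau)$ in register $s$, and put $\xi_{s'}$ in every other register $s'$. Every encoded dataset now produces $\bigotimes_{s'}\xi_{s'}$. Every product input produces an exponentially close state, and the information in Step 4 is unchanged. ∎

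### C. Proof of Corollary 1

Theorems 1 and 2 give the first limit. Together with (1), it gives the upper bound in the second.

For the lower bound, assume $\Delta_{\max}>8\eta>0$. Concentrate $P_S$ on $(z,\dots,z)$, where $z$ attains $\Delta_{\max}$, and use the algorithm above. We build the loss by position-based testing [16].

The Stein lemma of [17] gives tests $\Gamma$ on $R^nC^n$ that accept $[(\mathrm{id}\otimes\mathcal M_z)(\rho_z)]^{\otimes n}$ with probability tending to one and satisfy
$$\mathrm{Tr}\,\Gamma\big((\rho_z^R)^{\otimes n}\otimes\zeta\big)\le e^{-n(I_z-\eta)}\quad\text{for every state }\zeta\text{ on }C^n .$$
Let $\Gamma_j$ act on $R^n$ and position $j$ of the mask. Let $Q$ project onto the eigenvalues of $\sum_j\Gamma_j$ that are at most $e^{-n\eta}$. Markov's inequality gives
$$w:=\mathrm{Tr}\,\pi(\mathbb I-Q)\le Ke^{-n(I_z-2\eta)}\le2e^{-n(\Delta_{\max}-7\eta)} .$$
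Let $\omega_j$ be the actual joint state conditioned on position $j$. By Step 4, $\mathrm{Tr}\,\Gamma_j\omega_j\to1$. Since $Q\Gamma_jQ\preceq e^{-n\eta}\mathbb I$,
$$\|Q\omega_j^{1/2}\|_2\le e^{-n\eta/2}+\|(\mathbb I-\Gamma_j)\omega_j^{1/2}\|_2\to0,$$
uniformly in $j$. Thus $\mathrm{Tr}\,Q\omega\to0$, whereas $\mathrm{Tr}\,Q\pi\to1$.

A Bernoulli variable of mean $w<1/2$ is sub-Gaussian with squared parameter $(1-2w)/\big(2\ln\frac{1-w}w\big)$ [18]. Hence $L=\alpha\sqrt{2(\Delta_{\max}-8\eta)}\,Q$ is $(\alpha/\sqrt n)$-sub-Gaussian for large $n$. Its generalization error tends to $\alpha\sqrt{2(\Delta_{\max}-8\eta)}$. Let $\eta\downarrow0$. ∎

## Appendix D. Proof of Theorem 3

Throughout, $u$ is a uniformly random unit vector in $\mathbb R^3$.

**Lemma 5.** *For Hermitian matrices $T_1,T_2,T_3$, put $M=\sum_jP_j^{\mathsf T}\otimes T_j$ and $T_u=\sum_ju_jT_j$. Then*
$$\tfrac12\mathrm{Tr}\,M^2=3\,\mathbb E\,\mathrm{Tr}\,T_u^2,\qquad \tfrac12\mathrm{Tr}\,M^4\le21\,\mathbb E\,\mathrm{Tr}\,T_u^4.\tag{10}$$
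*Every convex $C^2$ function $\phi$ on $[0,\infty)$ with $\phi(0)=\phi'(0)=0$ satisfies*
$$\mathrm{Tr}\,\phi(M_+)\ge3\,\mathrm{Tr}\,\phi(M_-/3).\tag{11}$$

*Proof.* Let $\Sigma=\sum_jT_j^2=3\,\mathbb ET_u^2$. The first identity follows from $\frac12\mathrm{Tr}\,M^2=\mathrm{Tr}\,\Sigma$. For the fourth moments, use
$$\tfrac12\mathrm{Tr}\,P_iP_jP_kP_l=\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk},$$
$$15\,\mathbb Eu_iu_ju_ku_l=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$
The first formula also holds for the transposes. Adding the two and applying Jensen's inequality gives
$$\tfrac12\mathrm{Tr}\,M^4+15\,\mathbb E\,\mathrm{Tr}\,T_u^4=4\,\mathrm{Tr}\,\Sigma^2\le36\,\mathbb E\,\mathrm{Tr}\,T_u^4 .$$

For (11), fix $y\ge0$. Let $\Pi$ project onto the eigenvalues of $M$ below $-3y$, and let $k$ be its rank. Let $N$ be the support projection of $\mathrm{Tr}_R\Pi$, where $R$ is the qubit factor. Then $\operatorname{rank}N\le2k$ and $\Pi\preceq\mathbb I\otimes N$. Thus $\Pi'=\mathbb I\otimes N-\Pi$ is a projection of rank at most $3k$. Since $\mathrm{Tr}_RM=0$,
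$$\mathrm{Tr}(M-y)_+\ge\mathrm{Tr}(M-y)\Pi'\ge-\mathrm{Tr}\,M\Pi-3ky=\mathrm{Tr}(-M-3y)_+ .$$
Integrate against $\phi''(y)\,dy$. ∎

**Step 1: two random variables.** Put $\sigma=\mathcal M(\mathbb I/2)$ and $T_j=\mathcal M(P_j/2)$. The pure state with Bloch vector $u$ is mapped to $\sigma+T_u$. Taking $\Phi=\frac14(\mathbb I+\sum_jP_j^{\mathsf T}\otimes P_j)$, we also have
$$(\mathrm{id}\otimes\mathcal M)(\rho_a)=\tfrac12(\mathbb I\otimes\sigma+aM).$$
Let $Y=Y(M/2,\ \mathbb I\otimes\sigma/2)$. Let $V$ be obtained by drawing $u$ and then drawing $Y(T_u,\sigma)$.

Complete positivity gives $Y\ge-1$. Since $\sigma\pm T_u\succeq0$, we have $|V|\le1$. The symmetry $u\mapsto-u$ and (2) show that $V$ is symmetric. By (4),
$$I_{\rho_a}(\mathcal M)=\mathbb Ef(aY),\qquad\chi_{\mathrm{unif}}(\mathcal M)=\mathbb Ef(V).$$

Form $M(t)$ and $T_u(t)$ from the matrices $T_j(t)=(\sigma+t)^{-1/2}T_j(\sigma+t)^{-1/2}$. After rescaling $t$ in the first integral, (3) reads
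$$\mathbb EF(Y)=\int_0^\infty\tfrac12\mathrm{Tr}\,\widetilde F(M(t))\,dt,\qquad\mathbb EF(V)=\int_0^\infty\mathbb E\,\mathrm{Tr}\,\widetilde F(T_u(t))\,dt .$$
Apply Lemma 5 at each $t$. The choices $F(y)=y^2$ and $F(y)=y^4$ give
$$\mathbb EY^2=3\,\mathbb EV^2,\qquad\mathbb EY^4\le21\,\mathbb EV^4.\tag{12}$$
Next, let $\Psi$ be smooth on $[0,\infty)$ with $\Psi(0)=\Psi'(0)=0$, and suppose that $\widetilde\Psi$ is convex there. The function $F(y)=\Psi(y_+)-3\Psi(y_-/3)$ has $\widetilde F(y)=\widetilde\Psi(y_+)-3\widetilde\Psi(y_-/3)$. Therefore (11) gives
$$\mathbb E\Psi(Y_+)\ge3\,\mathbb E\Psi(Y_-/3).\tag{13}$$

**Step 2: a lower bound on the Holevo information.** The even part of $f$ is $v^2\varphi(v^2)$, where
$$\varphi(x)=\sum_{m\ge1}\frac{x^{m-1}}{2m(2m-1)}$$
is convex on $[0,1]$ and $\varphi(1/9)=9\chi_0$. Let $b_2+b_4x$ be its tangent at $1/9$. Every Taylor coefficient of $\varphi'$ lies in $(0,1/12]$, so
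$$0<b_4\le\tfrac3{32},\qquad b_2=9\chi_0-\tfrac19b_4>0.499 .$$
By the symmetry of $V$ and (12),
$$\chi_{\mathrm{unif}}(\mathcal M)\ge b_2\,\mathbb EV^2+b_4\,\mathbb EV^4\ge\tfrac{b_2}3\,\mathbb EY^2+\tfrac{b_4}{21}\,\mathbb EY^4 .$$
Put $\lambda=\chi_0/J(a)$ and
$$\Psi(y)=\tfrac{b_2}3y^2+\tfrac{b_4}{21}y^4-\lambda f(ay),\qquad y\ge-1 .$$
It suffices to show that $\mathbb E\Psi(Y)\ge0$.

**Step 3: comparing the two tails.** Since $J(a)=\frac14f(-a)+\frac34f(a/3)$,
$$J(a)=\sum_{k\ge2}\frac{1+3(-1/3)^k}{4k(k-1)}\,a^k=\frac{a^2}6+\frac{a^3}{27}+\cdots,\tag{14}$$
and every coefficient is positive. For $1/2\le a\le1$, it follows that $5/27\le J(a)/a^2\le\ln(4/3)$. Hence
$$0.19<\lambda a^2<0.31.\tag{15}$$
For $y\ge0$, we obtain
$$\widetilde\Psi''(y)=\tfrac23b_2+\tfrac{12}7b_4y^2-\frac{\lambda a^2}{(1+ay)^2}>0.33-0.31>0 .$$
Thus (13) applies. With $U=Y_-/3\in[0,1/3]$, it gives
$$\mathbb E\Psi(Y)\ge\mathbb E\big[3\Psi(U)+\Psi(-3U)\big]=4\,\mathbb E\big[b_2U^2+b_4U^4-\lambda J(3aU)\big].\tag{16}$$

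**Step 4: the scalar inequality.** For $0<x\le1/3$, let
$$h(x)=b_2+b_4x^2-\lambda J(3ax)/x^2 .$$
By (14) and (15), for $x<1/3$,
$$h'(x)\le2b_4x-\lambda a^3<\tfrac1{16}-0.095<0 .$$
Also $h(1/3)=9\chi_0-9\lambda J(a)=0$. Therefore $h\ge0$, and the right side of (16) is nonnegative. Equality for $\mathcal U$ follows from the definitions of $J$ and $\chi_0$. ∎

## Appendix E. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

The loss of the test qubit is visible on $R$ and independent of $A$. Hence $I_{\rho_{a,p}}(\mathcal M)=pI_{\rho_a}(\mathcal M)$.

If $a\ge1/2$ and $pJ(a)\le\chi_0$, Theorem 3 gives $\Delta(\rho_{a,p})=0$. If $a<1/2$, then $\rho_{a,p}$ is obtained from $\rho_{1/2}$ by a channel on $R$. Since $J(1/2)<0.049<\chi_0$, data processing again gives $\Delta=0$. Conversely, choosing $\mathcal M=\mathcal U$ gives $\Delta\ge pJ(a)-\chi_0$. This proves the equivalence, and Theorem 1 gives part 1.

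For part 2, we mask with a small-bias Pauli channel, as Ambainis and Smith do [19]. Choose $\eta>0$ with $r<pJ(a)-\chi_0-2\eta$, and put $K=e^{n(\chi_0+2\eta)}$. By [20], there is a multiset of $O(n^2K)$ vectors in $\mathbb F_2^{2n}$, samplable in polynomial time, on which every nontrivial character has mean of modulus at most $K^{-1/2}$.

Let $\mathcal S$ apply the Pauli string indexed by a random member of this multiset. It multiplies each nonidentity Pauli operator by one of these means, so it is a $K$-mask for $\mathbb I/2^n$. The algorithm is $\mathcal S\circ\mathcal U^{\otimes n}$, which is unital and measure-and-prepare.

Maximal output $q$-norms of unital qubit channels are multiplicative for $q\ge1$ [21]. For $q>1$ close enough to $1$, every state $\tau$ on $n$ qubits therefore satisfies
$$\widetilde D_q\big(\mathcal U^{\otimes n}(\tau)\,\|\,\mathbb I/2^n\big)\le n\,\widetilde D_q\big(\mathrm{diag}(\tfrac13,\tfrac23)\,\|\,\mathbb I/2\big)\le n(\chi_0+\eta).$$
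By (7), the output is within trace distance $e^{-n\eta(q-1)/q}$ of $\mathbb I/2^n$.

Revealing the Pauli string undoes the mask. For large $n$,
$$I[R^n;B\mid S=s]\ge npJ(a)-\ln K-O(\ln n)\ge rn.\qquad∎$$

### B. Proof of Theorem 5

Fix $s$. Put $\theta=\mathcal N^{(s)}(\mathbb I/2^n)$ and $\|X\|_\theta=\|\theta^{-1/4}X\theta^{-1/4}\|_2$. For a Pauli string $P$ of weight $|P|$, let $w_P=\|\mathcal N^{(s)}(P/2^n)\|_\theta^2$.

Condition on the set $E$ of surviving test qubits. Up to unitaries on the test systems, the joint state is
$$2^{-|E|}\sum_{\operatorname{supp}P\subseteq E}a^{|P|}\,P_E^{\mathsf T}\otimes\mathcal N^{(s)}(P/2^n).$$
By $D\le\widetilde D_2$ and Pauli orthogonality, its mutual information is at most $\ln\sum_{\operatorname{supp}P\subseteq E}a^{2|P|}w_P$. Averaging over $E$ and using Jensen's inequality gives
$$e^{I[R^n;B\mid S=s]}\le\sum_P(pa^2)^{|P|}w_P\le\sum_P3^{-|P|}w_P=\mathbb E\big\|\mathcal N^{(s)}(\psi_1\otimes\cdots\otimes\psi_n)\big\|_\theta^2,\tag{17}$$
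where the $\psi_i$ are independent uniform pure states.

Let $\tau_k$ be the conditional expectation of this output given $\psi_1,\dots,\psi_k$. It is the output on a product input whose last $n-k$ qubits are maximally mixed. Pure privacy gives
$$-b\,\tau_{k-1}\preceq\tau_k-\tau_{k-1}\preceq b\,\tau_{k-1},\qquad b=e^\varepsilon-1 .$$
If $-X'\preceq X\preceq X'$, then $\mathrm{Tr}(X'-X)(X'+X)\ge0$, so $\|X\|_2\le\|X'\|_2$. Consequently $\|\tau_k-\tau_{k-1}\|_\theta\le b\|\tau_{k-1}\|_\theta$. Martingale increments are orthogonal, so
$$\mathbb E\|\tau_k\|_\theta^2\le(1+b^2)\,\mathbb E\|\tau_{k-1}\|_\theta^2 .$$
Since $\|\tau_0\|_\theta=1$, the right side of (17) is at most $(1+b^2)^n$. Combine this with (6). ∎

## Appendix F. Comparison with Prior Work

### A. Comparison with [1, Theorem 4]

That theorem assumes trivial test systems, so our results do not contradict it. The algorithms in Theorems 2 and 4 release the same state on every encoded dataset. On the released system, they therefore satisfy [1, Definition 9] for all privacy parameters. They show that the logarithmic bound cannot extend to any encoding with $\Delta_{\max}>0$, even if all product training states are protected with exponentially small error.

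### B. Comparison with Randomization and Entanglement-Assisted Privacy

For noiseless Bell pairs, the rate $\ln2$ already follows from [3], even under pure privacy, and [19] gives efficient approximate randomization. Our additions are the optimal rate for arbitrary mixed states under approximate privacy on product inputs, and the exact noise threshold. Lupo, Wilde and Lloyd [22] bound the rate of hiding messages from local measurements over a noisy broadcast channel, which is a different task.

The privacy notion of [4] takes a worst case over reference states, whereas we fix the test–train state. The entanglement-breaking criterion of [5], applied to all $n$ qubits as one input, requires $\varepsilon$ of order $2^{-n}$. Theorem 4 shows that breaking entanglement does not restore stability under approximate privacy.

### C. Comparison with Capacity Ratios

Holevo [7] computed the ratio $5.0798$ of entanglement-assisted to unassisted capacity at the endpoint of the qubit depolarizing family. Belzig [8, Theorem 4.4.3] proved that this ratio is maximal among unital qubit-to-qubit channels. Wolff et al. [23] bound the ratio for arbitrary channels in terms of the input dimension.

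At $a=1$, Theorem 3 recovers Belzig's bound, because a maximally entangled input is optimal for unital qubit channels. For that input, it extends the sharp constant to nonunital channels and to every output dimension. It does not assert the same constant for the capacity optimized over all inputs.
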